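# Solving the DDPM equation takes cube-root many score evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2025) showed that a randomized midpoint discretization of the reverse SDE, called DDRaM, needs only $\widetilde O(\sqrt d/\varepsilon)$ evaluations of a Lipschitz score estimate. We determine how far this can be improved by any algorithm that solves the SDE, meaning that its output approximates the solution for its own driving noise. For bounded Lipschitz parameter and $1/d\le\varepsilon\le 1/10$, the optimal number of evaluations is $\widetilde\Theta(d^{1/3}/\varepsilon^{2/3})$. The lower bound holds for all adaptive algorithms, with exact scores at every noise level and free access to the whole Brownian path. The hard targets are analytic and strongly log-concave, and their probability flow ODE can be solved with $d^{o(1)}$ evaluations. A scheme with two evaluations per step attains the bound under the assumptions of Zhang et al.

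## 1 Introduction

Denoising diffusion probabilistic models (DDPMs) generate a sample by numerically solving an SDE whose drift is a learned score. Their cost is the number of score evaluations. For several years the best general bounds on this cost were linear in the dimension $d$, while sublinear bounds were known for samplers built on the probability flow ODE.

Zhang et al. (2025) obtained a sublinear bound for the SDE itself. Their algorithm has no corrector or rejection steps. Its analysis compares each numerical step with the exact step driven by the same Brownian motion, so a more accurate integrator would give a better bound. Since exact scores are analytic, one might hope that integrators of increasing order drive the exponent of $d$ to zero. This suggests the question:

> ***How small can the dimension exponent be for an algorithm that solves the reverse SDE?***

### 1.1 Contributions

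We call the initial point together with the Brownian path the *seed*. An algorithm is an *$\varepsilon$-solver* if the joint law of its seed and output is $\varepsilon^2$-close in KL to a law that is $\varepsilon$-close in $W_2$ to the true joint law. This is the error criterion of Zhang et al. with the seed retained.

**Theorem 1 (Informal, see Theorems 3 and 4).** *Let $1/d\le\varepsilon\le1/10$. There is a family of strongly log-concave targets of condition number at most $5/4$ on which every $\varepsilon$-solver needs $\Omega(d^{1/3}/\varepsilon^{2/3})$ evaluations of the exact score. Conversely, under the assumptions of Zhang et al. with bounded Lipschitz parameter, $\widetilde O(d^{1/3}/\varepsilon^{2/3})$ evaluations suffice.*

The same lower bound holds for approximating the solution for a given seed. Thus no method has strong order above $3/2$ with a dimension-free constant per coordinate, whatever functionals of the noise it uses.

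We also show that DDRaM is a solver and that, as a solver, it needs $\Omega(\sqrt d/\varepsilon)$ steps (Proposition 5). So its rate is sharp for that scheme, and the best replacement improves $(d/\varepsilon^2)^{1/2}$ to $(d/\varepsilon^2)^{1/3}$.

**On the notion of solver.** Our lower bounds do not apply to algorithms that are only required to have the right output law. That task is easier on the hard targets (Appendix B; see also OpenAI, 2026). They do apply to every stable scheme certified by weak and strong local errors under synchronous coupling, because such a certificate makes the scheme a solver (Lemma 10).

### 1.2 Comparison to prior work

**Query complexity of diffusion sampling.** Xun and Price (2026) proved an $\widetilde\Omega(\sqrt d)$ lower bound for general targets. Chen et al. (2026a) matched it and found the optimal trade-off with score error. These lower bounds hide information in the error of the score, and the instances of Xun and Price have Lipschitz parameter of order $d$. They do not cover exact scores or bounded Lipschitz parameter. Jiao et al. (2025) give a $\sqrt d/\varepsilon$ lower bound with exact scores, but only for the standard DDPM update.

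**Lower bounds for strong approximation.** Clark and Cameron (1980) showed that finitely many values of the Brownian motion limit the strong order. Proposition 5 uses their argument, whereas Theorem 3 puts no restriction on access to the noise.

The closest earlier result is the $\sqrt d\,N^{-3/2}$ error bound of Cao et al. (2021) for underdamped Langevin dynamics with $N$ gradient queries. It hides bumps of width about $1/N$ in the potential and holds already for $d=1$. The forward diffusion would smooth out such bumps and expose them to distant queries. Our targets are analytic and independent of $N$, and the obstruction comes from the dimension.

**Higher-order schemes.** Time averages of the Brownian motion are standard in schemes of strong order $3/2$ (Rößler, 2010). Pfarr et al. (2026) study higher-order schemes for diffusion models using dissipativity. For strongly log-concave Langevin sampling, Chen et al. (2026b) obtain the rate $d^{1/3}/\varepsilon^{2/3}$ for Heun's method, with lower bounds for specific schemes. Our upper bound needs neither log-concavity nor smoothness of the true score. It accumulates errors by a path-space version of shifted composition (Altschuler and Chewi, 2024), the technique used by Zhang et al.

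**Hidden rotations.** Conditioning a Haar matrix on matrix–vector products is standard in the analysis of message passing (Rangan et al., 2019). Chewi et al. (2023) use rotation invariance to prove query lower bounds for Gaussian sampling.

## 2 Preliminaries

**Notation.** The standard Gaussian on $\mathbb R^d$ is $\gamma$. For a path $z$, write $\|z\|_\infty=\sup_t\|z_t\|$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\widetilde O$ also hides logarithms of the problem parameters.

**Denoising diffusions.** Let $\pi_t$ be the law of $e^{-t}\xi+\sqrt{1-e^{-2t}}\,g$, where $\xi\sim\pi_0$ and $g\sim\gamma$ are independent. Let $\mathsf r_t=\nabla\log(\pi_t/\gamma)$ be the relative score. Fix $T\ge2$, an early stopping time $\delta\in[0,1]$, and $\bar T=T-\delta$. For a noise strength $\eta\in[0,1]$, as in Karras et al. (2022), consider

$$dX_t=\{-\eta X_t+(1+\eta)\,\mathsf r_{T-t}(X_t)\}\,dt+\sqrt{2\eta}\,dB_t,\qquad 0\le t\le\bar T. \tag{2.1}$$

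If $X_0\sim\pi_T$, then $X_t\sim\pi_{T-t}$. DDPM is the case $\eta=1$, and the probability flow ODE is the case $\eta=0$. We encode the seed $(X_0,B)$ as the path

$$Z_t=e^{-\eta t}X_0+\sqrt{2\eta}\int_0^te^{-\eta(t-u)}\,dB_u .$$

Then (2.1) reads

$$X_t=Z_t+(1+\eta)\int_0^te^{-\eta(t-u)}\,\mathsf r_{T-u}(X_u)\,du, \tag{2.2}$$

and we write $\Phi(Z)=X_{\bar T}$.

**Solvers.** An $N$-query algorithm evaluates the score estimate at most $N$ times. It may choose the points and noise levels adaptively and at random, and all other computation is free.

Let $\mathbf P$ be the law of $(Z,\Phi(Z))$ when $X_0\sim\pi_T$. Give pairs $(z,x)$ the norm $(\|z\|_\infty^2+\|x\|^2)^{1/2}$.

**Definition 2.** An algorithm that outputs a continuous path and a point $(\hat Z,\hat X)\sim\hat{\mathbf P}$ is an *$\varepsilon$-solver* if some law $\mathbf Q$ satisfies

$$\mathrm{KL}(\mathbf Q\,\|\,\hat{\mathbf P})\le\varepsilon^2,\qquad W_2(\mathbf Q,\mathbf P)\le\varepsilon .$$

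An ordinary discretization draws a seed with $X_0\sim\gamma$ and reports it as $\hat Z$. The definition also allows $\hat Z$ to be chosen after all queries have been made.

**Algorithm.** Let $\eta=1$ and $\delta>0$, and change variables to

$$s=\frac1{e^{2(T-t)}-1},\quad \mathsf c_s=\sqrt{s(1+s)},\quad Y_s=\mathsf c_sX_t,\quad dW_s=\sqrt2\,\mathsf c_s\,dB_t .$$

Since $ds=2\mathsf c_s^2\,dt$, the process $W$ is a standard Brownian motion, and

$$dY_s=\mathsf m_s(Y_s)\,ds+dW_s,\qquad \mathsf m_s(y)=\frac{\mathsf r_{T-t}(y/\mathsf c_s)}{\mathsf c_s}+\frac y{1+s}. \tag{2.3}$$

By Tweedie's formula, $\mathsf m_s(y)=\mathbb E[\xi\mid s\xi+\sqrt s\,g=y]$. Define $\hat{\mathsf m}_s$ in the same way from an estimate $\hat{\mathsf r}$.

> **Algorithm 1.** Take the geometric grid $s_{k+1}=(1+\alpha)s_k$ whose endpoints $s_0,s_n$ correspond to $t=0,\bar T$. Start from $\hat Y_0=\mathsf c_{s_0}X_0$. With $s=s_k$ and $h=h_k=s_{k+1}-s_k$, set
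> $$\bar W=\frac1h\int_s^{s+h}(W_u-W_s)\,du,\qquad Y^+=\hat Y_k+\frac h3\,\hat{\mathsf m}_s(\hat Y_k)+\bar W,$$
> $$\hat Y_{k+1}=\hat Y_k+h\,\hat{\mathsf m}_{s+h/3}(Y^+)+W_{s+h}-W_s .$$
> Output $\hat X=\hat Y_n/\mathsf c_{s_n}$.

The pair $(W_{s+h}-W_s,\bar W)$ is Gaussian, with variances $h$ and $h/3$ and covariance $h/2$ in each coordinate. A step therefore costs two evaluations and two Gaussian vectors, as in DDRaM.

## 3 Results

The following are the three assumptions of Zhang et al. (2025), required for all $t\in(0,T]$.

**Assumption 1.** $\mathbb E_{\pi_t}\|\hat{\mathsf r}_t-\mathsf r_t\|^2\le\varepsilon_{\rm sc}^2$.

**Assumption 2.** $\mathbb E_{\pi_0}\|\cdot\|^2\le \mathtt M_2^2<\infty$.

**Assumption 3.** The map $\hat{\mathsf r}_t$ is $\tilde\beta_0/(1-e^{-2t})$-Lipschitz, where $\tilde\beta_0\ge1$.

Let $\varphi$ and $\mathsf N$ be the standard normal density and distribution function. Let $\nu$ be the skew-normal law with density $2\varphi(x)\mathsf N(x/2)$. For an orthogonal matrix $U$, define

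$$\pi^U=\operatorname{law}(U^{\mathsf T}\xi),\qquad \xi\sim\nu^{\otimes d}.$$

Then $I\preceq-\nabla^2\log\pi^U\preceq\frac54I$. The exact scores satisfy Assumptions 1–3 with $\varepsilon_{\rm sc}=0$, $\mathtt M_2^2=d$ and $\tilde\beta_0=1$ (§A.1).

**Theorem 3 (Main result).** *There are universal constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $1\le N\le cd$ and $\eta\in(0,1]$. Consider any $N$-query algorithm with access to the exact scores of an unknown $\pi^U$.*

*(a) If the algorithm is given a whole seed $Z$ with $X_0\sim\gamma$, then for some $U$,*
$$\mathbb P\bigl(\|\hat X-\Phi(Z)\|\ge c\,\eta\sqrt d\,N^{-3/2}\bigr)\ge1/3 .$$

*(b) If it is an $\varepsilon$-solver for every $\pi^U$, with $\varepsilon\le1/10$, then $\varepsilon\ge c\,\eta\sqrt d\,N^{-3/2}$.*

*Consequently, every such $\varepsilon$-solver needs $\Omega\bigl(\min\{d,(\eta^2d/\varepsilon^2)^{1/3}\}\bigr)$ queries.*

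**Remark.** The proof uses only that each answer can be computed from $O(1)$ products with $U$ or $U^{\mathsf T}$. The theorem therefore also holds with oracles for log-densities, Jacobian–vector products, and the exact flow map of the probability flow ODE.

**Theorem 4 (Matching upper bound).** *Let $\eta=1$ and $\delta>0$, and suppose Assumptions 1–3 hold. Put $\beta=\tilde\beta_0+1$ and $\ell=T+\log(1/\delta)$. For $n\ge80\beta\ell$, Algorithm 1 is an $\varepsilon$-solver with*

$$\varepsilon^2\lesssim T\varepsilon_{\rm sc}^2+\frac{\beta^2d\,\ell^4}{n^3}+e^{-2T}(d+\mathtt M_2^2).$$

*If $\pi_0$ is $1$-strongly log-concave and the scores are exact, then for a seed with $X_0\sim\pi_T$ we also have $\mathbb E\|\hat X-\Phi(Z)\|^2\lesssim d\,\ell^4/n^3$.*

For $\varepsilon_{\rm sc}\in(0,1]$, take $\delta=\varepsilon_{\rm sc}^2/(d+\mathtt M_2^2)$ and $T=2+\log(1/\delta)$. Then $\varepsilon=\widetilde O(\varepsilon_{\rm sc})$ after

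$$\widetilde O\bigl(\beta+(\beta^2d/\varepsilon_{\rm sc}^2)^{1/3}\bigr)$$

evaluations. Since $W_2(\pi_\delta,\pi_0)\lesssim\varepsilon_{\rm sc}$, discarding the seed gives the guarantee of Zhang et al. (2025, Theorem 3) up to logarithms. Their bound on the cost is $\widetilde O(\beta\sqrt{d+\mathtt M_2^2}/\varepsilon_{\rm sc})$.

**Proposition 5 (DDRaM as a solver).** *Let $\eta=1$.*

*(a) Under Assumptions 1–3, with the parameters of Zhang et al., DDRaM is an $\widetilde O(\varepsilon_{\rm sc})$-solver.*

*(b) Suppose a discretization reads $Z$ only at $n\ge1$ times chosen independently of $Z$. If it is an $\varepsilon$-solver for $\mathcal N(0,\frac12I)$ with $\varepsilon\le1/10$, then $n\gtrsim\sqrt d/\varepsilon$.*

DDRaM reads $Z$ at two new times per step, so part (b) applies to it for every step size schedule.

## 4 Technical overview

**What queries reveal.** A score of $\pi^U$ applies $U$, then a known coordinatewise function, then $U^{\mathsf T}$. After $N$ queries, $U$ is known on a subspace of dimension $m\asymp N$ and is still uniformly random on its complement. The solution depends on the scalar paths $(UZ)_i$, each of which therefore has a component unknown to the algorithm.

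**Why the unknown component matters.** The scalar solution map is a convex function of its input path, with Hessian comparable to a weighted $L^2$ norm. The $j$-th singular value of a Brownian path in $\mathbb R^d$ is about $\sqrt d/j$. Whichever $m$ directions have been explored, $m$ unexplored directions with singular values of order $\sqrt d/m$ remain.

Each of these contributes a random quadratic term of size $m^{-2}$ to a typical coordinate. Their sum fluctuates by $m^{-3/2}$, which gives total error $\sqrt d\,m^{-3/2}$. Lemma 9 proves this without a Taylor remainder, by rotating mass between directions with large and small singular values.

**Why one third.** The average $\bar W$ has the law of a Brownian increment over time $h/3$. Up to a small drift error, $Y^+$ is thus the true process at time $s+h/3$, driven by a different Brownian motion. Assumption 1 applies there, and the martingale property of $\mathsf m_s(Y_s)$ removes the bias. The use of $\bar W$ also cancels the error that is linear in the noise. What remains is the variation of the posterior covariance, which we bound by a telescoping sum.

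## 5 Conclusion

Under the assumptions of Zhang et al., the optimal dimension exponent for solving the reverse SDE is $1/3$. The lower bound persists for any fixed positive noise strength. We have not determined the optimal dependence on $\tilde\beta_0$. The regime $\varepsilon\ll1/d$, where an algorithm can afford to learn the rotation, also remains open.

## A Deferred proofs

### A.1 Preliminary lemmas

Let $\lambda=\varphi/\mathsf N$. Sampford (1953) proved that $-1<\lambda'<0$ and $\lambda''>0$ on $\mathbb R$. The identity $\mathbb E\,\mathsf N(a+bg)=\mathsf N(a/\sqrt{1+b^2})$ gives

$$\frac{\nu_t}{\varphi}(x)=2\mathsf N(a_tx),\qquad a_t=\frac{e^{-t}}{\sqrt{5-e^{-2t}}}\le\frac12 .$$

The relative score of $\pi^U$ is therefore

$$\mathsf r_t(x)=U^{\mathsf T}\bigl(a_t\lambda(a_t(Ux)_i)\bigr)_{i\le d}. \tag{A.1}$$

This yields the Hessian and Lipschitz bounds stated in §3. Each $\nu_t$ has second moment one, because $\nu_t(x)+\nu_t(-x)=2\varphi(x)$.

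Put $w_t=e^{t-\bar T}$, so that $w_t/7\le a_{T-t}\le w_t/2$. For scalar paths define

$$\|k\|_*=\sup_t w_t|k_t|,\qquad \|k\|_w^2=\int_0^{\bar T}w_t^{3+\eta}k_t^2\,dt .$$

Let $f_t(x)=(1+\eta)a_{T-t}\lambda(a_{T-t}x)$, and let $F(z)=x_{\bar T}$, where

$$x_t=z_t+\int_0^te^{-\eta(t-u)}f_u(x_u)\,du. \tag{A.2}$$

For the target $\pi^U$, equation (2.2) gives $(U\Phi(z))_i=F((Uz)_i)$.

**Lemma 6 (Curvature of the solution map).** *For $\pi^U$, the map $\Phi$ is defined on all continuous paths and is $2$-Lipschitz for $\|\cdot\|_\infty$. The map $F$ is smooth. For each $R>0$ there are $c_R,C_R>0$, depending only on $R$, such that*

$$c_R\|k\|_w^2\le D^2F(z)[k,k]\le C_R\|k\|_w^2\qquad\text{whenever }\|z\|_*\le R .$$

**Proof.** We have $-w_t^2/2\le f_t'\le0$ and $|f_t(0)|\le w_t$. The integral operators in (2.2) and (A.2) are thus $\frac14$-contractions in the supremum norm. This gives existence and the Lipschitz bound. Smoothness follows from the implicit function theorem.

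If $\|z\|_*\le R$, then (A.2) gives $\|x\|_*\le R+1+\frac12\|x\|_*$. Hence $|a_{T-t}x_t|\le R+1$. As $\lambda''$ is continuous and positive, $f_t''(x_t)$ is comparable to $w_t^3$, with constants depending only on $R$.

The derivative $y$ of $x$ in direction $k$ solves $y=k+\mathcal Vy$, where

$$(\mathcal Vy)_t=\int_0^te^{-\eta(t-u)}f_u'(x_u)\,y_u\,du .$$

After conjugation by $w^{(3+\eta)/2}$, the kernel of $\mathcal V$ is at most $\frac12w_t^{(3-\eta)/2}w_u^{(1+\eta)/2}$ in absolute value. Its Hilbert–Schmidt norm is at most $\frac12$, so $\frac23\|k\|_w\le\|y\|_w\le2\|k\|_w$.

The second derivative $q$ solves $\dot q_t=(f_t'(x_t)-\eta)q_t+f_t''(x_t)y_t^2$ with $q_0=0$. Therefore

$$D^2F(z)[k,k]=\int_0^{\bar T}w_t^\eta\exp\Bigl(\int_t^{\bar T}f_u'(x_u)\,du\Bigr)f_t''(x_t)\,y_t^2\,dt .$$

The exponential lies in $[e^{-1/4},1]$, which proves the claim. ∎

For a path $z$ in $\mathbb R^d$, let $\sigma_1(z)\ge\dots\ge\sigma_d(z)$ be the singular values of the map $\theta\mapsto\langle\theta,z_\cdot\rangle$, whose range carries the norm $\|\cdot\|_w$. Each $\sigma_j$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

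**Lemma 7 (Spectrum of the seed).** *There is a universal $K\ge1$ with the following property. Let $d$ be large, $1\le j\le d/4$, $U$ a fixed orthogonal matrix, and $\mathbb E\|X_0\|^2=d$. With probability at least $0.97$,*

$$\sigma_j(Z)\ge\frac{\sqrt{\eta d}}{Kj},\qquad \sigma_{\lceil d/2\rceil}(Z)\le K\sqrt{\frac\eta d},\qquad \sum_i\|(UZ)_i\|_*^2\le Kd .$$

**Proof.** Split $[\bar T-1,\bar T]$ into $j$ equal intervals. Let $\psi_i(t)=\sqrt{2j}\sin(\pi j(t-t_i))$ on the interval starting at $t_i$, and zero elsewhere. The vectors $g_i=\int\psi_i\,dB$ form the rows of a standard Gaussian $j\times d$ matrix $G$. Integration by parts gives $\sqrt{2\eta}\,g_i=\int(\eta\psi_i-\psi_i')Z\,dt$. By Cauchy–Schwarz on each interval,

$$2\eta\|G\theta\|^2\le e^4(1+\pi^2j^2)\,\|\langle\theta,Z\rangle\|_w^2\qquad\text{for all }\theta .$$

The $j$-th singular value of $G$ is at least $\sqrt d-\sqrt j-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking $u=\sqrt d/4$ and using the min–max principle proves the first bound.

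Next let $n=\lfloor d/4\rfloor$, and let $t^+$ be the first time at or after $t$ at which $nw$ is an integer. It takes at most $n$ values, and $t^+-t\le1/(nw_t)$. Since $\mathbb E\|Z_t\|^2=d$ for all $t$,

$$\mathbb E\|Z_t-Z_{t^+}\|^2=2d\,(1-e^{-\eta(t^+-t)})\le\frac{2\eta d}{nw_t}.$$

The path $t\mapsto Z_{t^+}$ has rank at most $n$, so

$$\mathbb E\sum_{i>n}\sigma_i^2(Z)\le\int_0^{\bar T} w_t^3\,\mathbb E\|Z_t-Z_{t^+}\|^2\,dt\le\frac{\eta d}n .$$

Hence $\mathbb E\sigma^2_{\lceil d/2\rceil}(Z)\le4\eta/n$.

Finally, $e^{\eta t}UZ_t$ is a martingale and $w_t\le e^{\eta(t-\bar T)}$. Doob's inequality gives $\mathbb E\sum_i\|(UZ)_i\|_*^2\le4d$. Markov's inequality now gives the last two bounds. ∎

**Lemma 8 (Solvers nearly satisfy the equation).** *Suppose $\Phi$ is $2$-Lipschitz and $\varepsilon\le1/10$. The output of an $\varepsilon$-solver can be coupled with a seed $Z$ having $X_0\sim\pi_T$ so that, with probability at least $0.9$,*

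$$\|\hat Z-Z\|_\infty\le10\varepsilon,\qquad \|\hat X-\Phi(\hat Z)\|\le30\varepsilon .$$

**Proof.** Pinsker's inequality gives $\mathrm{TV}(\mathbf Q,\hat{\mathbf P})<0.08$. Under an optimal coupling of $\mathbf Q$ and $\mathbf P$, the distance exceeds $10\varepsilon$ with probability at most $0.01$. Glue the two couplings and apply the Lipschitz bound. ∎

### A.2 Anti-concentration of one coordinate

**Lemma 9.** *For each $R>0$ there is $\kappa\in(0,1)$ with the following property. Let $800\le m\le d/8$ and $\sigma>0$, and let $z$ be a path with*

$$\sigma_{2m}(z)\ge\sigma,\qquad \sigma_{\lceil d/2\rceil}(z)\le\kappa\sigma. \tag{A.3}$$

*Let $\theta$ be uniform on the sphere of radius $\rho\ge1/\sqrt2$ in a subspace $E\subset\mathbb R^d$ of codimension $m$. Put $\tau=\kappa\sigma^2\sqrt m/d$. Then for every scalar path $z^0$ and every $y\in\mathbb R$,*

$$\mathbb P\bigl(\|z^0+\langle\theta,z\rangle\|_*\le R\ \text{ and }\ |F(z^0+\langle\theta,z\rangle)-y|\le\tau\bigr)\le0.51 .$$

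**Proof.** *Choice of coordinates.* The span of the first $2m$ singular vectors meets $E$ in dimension at least $m$. So does the span of those with index at least $\lceil d/2\rceil$. Choose $m$-dimensional subspaces $E_1,E_2$ in these two intersections. They are orthogonal, so we can write

$$\theta=\theta_0+r\,(v_1\cos\phi+v_2\sin\phi),$$

where $v_i\in E_i$ are unit vectors, $\theta_0\perp E_1\oplus E_2$, $r\ge0$ and $\phi\in[0,\pi/2]$.

Represent $\theta$ as a normalized Gaussian vector. Then $\phi$ is independent of $(\theta_0,r,v_1,v_2)$, and

$$\cos^2\phi\sim\mathrm{Beta}\bigl(\tfrac m2,\tfrac m2\bigr),\qquad r^2/\rho^2\sim\mathrm{Beta}\bigl(m,\tfrac{d-3m}2\bigr).$$

The density of $\phi$ is proportional to $(\sin2\phi)^{m-1}$, and so is bounded by $O(\sqrt m)$. By Chebyshev's inequality, outside an event of probability at most $8/m$,

$$r^2\ge\frac m{2d}\qquad\text{and}\qquad\phi\in[\pi/6,\pi/3]. \tag{A.4}$$

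*Symmetrization.* Let $p$ be the probability in the statement. The reflection $\theta\mapsto2\theta_0-\theta$ preserves the law of $\theta$. Hence the event holds for both $\theta$ and its reflection with probability at least $2p-1$.

Fix $(\theta_0,r,v_1,v_2)$ with $r^2\ge m/(2d)$. Call $\phi\in[\pi/6,\pi/3]$ *admissible* if the event holds for both points. Set

$$\zeta=z^0+\langle\theta_0,z\rangle,\qquad k_i=r\langle v_i,z\rangle,\qquad b_\phi=k_1\cos\phi+k_2\sin\phi .$$

By (A.3), $\|k_1\|_w\ge r\sigma$ and $\|k_2\|_w\le\kappa\|k_1\|_w$. Define

$$J(\phi)=F(\zeta+b_\phi)+F(\zeta-b_\phi).$$

At an admissible angle we have $|J(\phi)-2y|\le2\tau$, $\|\zeta\|_*\le R$ and $\|b_\phi\|_*\le R$.

*Admissible angles are close together.* Let $\phi_1<\phi_2$ be admissible. For $\phi$ between them,

$$b_\phi=\frac{\sin(\phi_2-\phi)}{\sin(\phi_2-\phi_1)}\,b_{\phi_1}+\frac{\sin(\phi-\phi_1)}{\sin(\phi_2-\phi_1)}\,b_{\phi_2},$$

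with both coefficients in $[0,1]$. Thus $\|\zeta+ub_\phi\|_*\le3R$ for $|u|\le1$.

Let $H=\int_{-1}^1D^2F(\zeta+ub_\phi)\,du$, and write $c'=c_{3R}$ and $C'=C_{3R}$. By Lemma 6, the quadratic form $H$ lies between $2c'\|\cdot\|_w^2$ and $2C'\|\cdot\|_w^2$. Consequently,

$$\begin{aligned}J'(\phi)&=H[b_\phi,\partial_\phi b_\phi]=\tfrac12\sin2\phi\,\bigl(H[k_2,k_2]-H[k_1,k_1]\bigr)+\cos2\phi\;H[k_1,k_2]\\&\le\Bigl(-\tfrac{\sqrt3}2c'+C'\kappa^2+C'\kappa\Bigr)\|k_1\|_w^2\le-\frac{c'm\sigma^2}{4d},\end{aligned}$$

provided $\kappa\le c'/(6C')$. Since $|J(\phi_1)-J(\phi_2)|\le4\tau$, we obtain $\phi_2-\phi_1\le16\kappa/(c'\sqrt m)$.

By the density bound, the admissible angles have conditional probability $O(\kappa/c')$. This is at most $0.01$ for small $\kappa$. Together with (A.4), it gives $2p-1\le8/m+0.01\le0.02$. ∎

### A.3 The lower bound

**Proof of Theorem 3.** Take $K$ from Lemma 7, set $R=10\sqrt K+1$, and take $\kappa$ from Lemma 9. Define

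$$m=\max\{2N+1,800\},\qquad \sigma=\frac{\sqrt{\eta d}}{4Km},\qquad \tau=\frac{\kappa\sigma^2\sqrt m}d,\qquad \varepsilon_*=\frac{\tau\sqrt d}{10}.$$

Then $\varepsilon_*\asymp\eta\sqrt d\,N^{-3/2}$ and $\varepsilon_*\le\kappa\sigma/10$. Choose $c$ and $d_0$ so that $m/d\le\min\{1/100,\kappa/(8K^2)\}$.

Call a path $z$ *regular* if it satisfies (A.3) and $\|(Uz)_i\|_*>R$ for at most $d/100$ indices $i$. On the event of Lemma 7 with $j=2m$, we have $\sigma_{2m}(Z)\ge2\sigma$ and $\sigma_{\lceil d/2\rceil}(Z)\le\kappa\sigma/2$. Hence, with probability at least $0.97$,

$$\text{every }z\text{ with }\|z-Z\|_\infty\le\min\{1,\kappa\sigma/2\}\text{ is regular.} \tag{A.5}$$

Now let $U$ be Haar distributed. We claim that the output of any $N$-query algorithm satisfies

$$\mathbb P\bigl(\hat Z\text{ is regular and }\|\hat X-\Phi(\hat Z)\|\le\varepsilon_*\bigr)\le0.55. \tag{A.6}$$

*The conditional law of $U$.* Condition on the algorithm's randomness, including any given seed. This randomness is independent of $U$. By (A.1), each query can be answered by revealing one product with $U$ and one with $U^{\mathsf T}$. After the algorithm stops, also reveal $y=U\hat X$.

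Each product discloses a pair $(v,Uv)$. Let $V$ be the span of these vectors $v$, and reveal further products if necessary so that $\dim V=m$.

Given this transcript, the restriction of $U$ to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$. This follows by induction. Each informative product reveals the image or preimage, under the current uniform isometry, of one vector determined by the past. Conditionally on that value, the remaining isometry is again uniform.

*Counting coordinates.* The transcript determines $\hat Z$ and $y$. Let $P$ be the projection onto $UV$, and let $e_i$ be the standard basis. Then

$$(U\hat Z)_i=\langle U^{\mathsf T}Pe_i,\hat Z\rangle+\langle\theta_i,\hat Z\rangle,\qquad \theta_i=U^{\mathsf T}(I-P)e_i .$$

The first term is determined by the transcript. The vector $\theta_i$ is conditionally uniform on a sphere in $V^\perp$ of squared radius $1-P_{ii}$. Since $\operatorname{tr}P=m$, this is at least $1/2$ for all but $2m$ indices.

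Call $i$ *good* if $\|(U\hat Z)_i\|_*\le R$ and $|F((U\hat Z)_i)-y_i|\le\tau$. Whenever $\hat Z$ satisfies (A.3), Lemma 9 bounds the conditional expected number of good indices by $0.51d+2m\le0.53d$.

On the event in (A.6),

$$\sum_i|F((U\hat Z)_i)-y_i|^2=\|\Phi(\hat Z)-\hat X\|^2\le\tau^2d/100,$$

so at least $0.98d$ indices are good. Markov's inequality bounds the probability of this event by $0.53/0.98<0.55$, proving (A.6).

*Conclusion.* For (a), take $\hat Z=Z$. By (A.5) and (A.6), the error exceeds $\varepsilon_*$ with probability at least $0.42$ on average over $U$, and hence for some $U$.

For (b), suppose $30\varepsilon\le\varepsilon_*$. Then $10\varepsilon\le\min\{1,\kappa\sigma/2\}$. By Lemma 8 and (A.5), the event in (A.6) has probability at least $0.87$ for every $U$. This is a contradiction. ∎

### A.4 From local errors to solvers

For the rest of Appendix A, $\eta=1$. In this subsection $(Y,W,s)$ denotes either the coordinates (2.3) or $(X/\sqrt2,B,t)$. In both cases $X_{\bar T}=Y_{s_n}/\mathsf c$ for a scalar $\mathsf c$, and the true process starts from $X_0\sim\pi_T$.

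Consider a scheme $\hat Y_{k+1}=\mathcal S_k(\hat Y_k)$. Step $k$ may use the increments of $W$ on $[s_k,s_{k+1}]$ and fresh independent randomness. Write $\mathcal S_k^u$ for the same step driven by $W_s+su$, where $u\in\mathbb R^d$. Define the local errors

$$\zeta_k=\mathcal S_k(Y_{s_k})-Y_{s_{k+1}},\qquad \mathsf{wk}_k=\|\mathbb E[\zeta_k\mid Y_{s_k}]\|_{L^2},\qquad \mathsf{st}_k=\|\zeta_k\|_{L^2}.$$

**Lemma 10.** *Suppose there are $L_k>0$ with $p_k:=L_kh_k\le1/10$ and $L_{k+1}\le(1+p_k)L_k$, such that $L_n\mathsf c^2\gtrsim1$ and*

$$\|\mathcal S_k^u(y+v)-\mathcal S_k(y)-v-h_ku\|\le p_k(\|v\|+h_k\|u\|)\qquad\text{for all }y,v,u. \tag{A.7}$$

*Then the scheme is an $\varepsilon$-solver with $\varepsilon^2\lesssim\mathcal E+e^{-2T}(d+\mathtt M_2^2)$, where*

$$\mathcal E=\sum_k\Bigl(\frac{\mathsf{wk}_k^2}{h_k}+L_k\,\mathsf{st}_k^2\Bigr).$$

**Proof.** Run the scheme from $Y'_0=Y_{s_0}$ with a feedback drift:

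$$Y'_{k+1}=\mathcal S_k^{u_k}(Y_k'),\qquad u_k=-5L_ke_k,\qquad e_k=Y_k'-Y_{s_k}.$$

By (A.7), $e_{k+1}=(1-5p_k)e_k+\rho_k+\zeta_k$ with $\|\rho_k\|\le\frac32p_k\|e_k\|$. Put $D_k=\|e_k\|_{L^2}$. Conditioning on the past in the term $\langle e_k,\zeta_k\rangle$ and then applying Young's inequality gives

$$\begin{aligned}D_{k+1}^2&\le(1-\tfrac72p_k)^2D_k^2+2D_k\mathsf{wk}_k+3p_kD_k\mathsf{st}_k+\mathsf{st}_k^2\\&\le(1-3p_k)D_k^2+\mathsf{wk}_k^2/p_k+2\,\mathsf{st}_k^2 .\end{aligned}$$

Multiply by $L_{k+1}\le(1+p_k)L_k$ and sum to get

$$L_nD_n^2+2\sum_kh_kL_k^2D_k^2\le3\mathcal E .$$

The expected energy $\mathbb E\sum_kh_k\|u_k\|^2$ and the squared output error $D_n^2/\mathsf c^2$ are therefore both $O(\mathcal E)$.

Let $Z'$ be the seed corresponding to $(X_0,W+\int u)$, and let $\mathbf Q=\operatorname{law}(Z',Y_n'/\mathsf c)$. The change of time from $s$ to $t$ preserves the energy of a drift. Cauchy–Schwarz then gives $\|Z'-Z\|_\infty^2\le\sum_kh_k\|u_k\|^2$, so $W_2^2(\mathbf Q,\mathbf P)\lesssim\mathcal E$.

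A Brownian motion plus an adapted drift has KL divergence from Wiener measure at most half the expected energy of the drift (Lehec, 2013). Apply this conditionally on $X_0$ and the scheme's extra randomness. Since $Y_n'/\mathsf c$ is exactly the scheme's output on the seed $Z'$, the chain rule and data processing give

$$\mathrm{KL}(\mathbf Q\,\|\,\hat{\mathbf P})\le\mathrm{KL}(\pi_T\,\|\,\gamma)+O(\mathcal E).$$

Finally, convexity of KL and the Gaussian formula give $\mathrm{KL}(\pi_T\|\gamma)\le e^{-2T}(d+\mathtt M_2^2)$. ∎

### A.5 Local error analysis

Work in the coordinates (2.3). Assumptions 1 and 3 imply

$$\mathbb E\|\hat{\mathsf m}_s(Y_s)-\mathsf m_s(Y_s)\|^2\le\varepsilon_{\rm sc}^2/\mathsf c_s^2,\qquad \operatorname{Lip}(\hat{\mathsf m}_s)\le\beta/s. \tag{A.8}$$

Since $s_n/s_0\le e^{2\ell}$ and $n\ge80\beta\ell$, we have $\alpha\le4\ell/n\le1/(20\beta)$.

Let $\mu_s=\mathsf m_s(Y_s)$, let $A_s=\nabla\mathsf m_s(Y_s)\succeq0$ be the posterior covariance, and let $\mathsf v(s)=\mathbb E\operatorname{tr}A_s\le d/s$. We use the standard stochastic localization identities (see Benton et al., 2024). The process $\mu$ is a square-integrable martingale with $d\mu_s=A_s\,dW_s$, and for $u\ge s$,

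$$\mathbb E[A_s-A_u\mid Y_s]=\operatorname{Cov}(\mu_u\mid Y_s),\qquad \mathbb E\|\mu_u-\mu_s\|^2=\mathsf v(s)-\mathsf v(u). \tag{A.9}$$

Group the steps into $O(\ell)$ epochs of the form $\{k:s_k\in[S,2S)\}$. Within an epoch, let $\Lambda=\beta/S$, and let $\Pi$ be the Frobenius projection onto $\{P:\|P\|_{\rm op}\le\Lambda\}$. Define

$$q_k=\sup_{u\in[s_k,s_{k+1}]}\mathbb E\|\Pi A_u-\Pi A_{s_k}\|_F^2 .$$

**Lemma 11 (Variation of the covariance).** *In each epoch, $\sum_kq_k\le2\beta d/S^2$.*

**Proof.** Let

$$\Psi(A)=\max_{\|P\|_{\rm op}\le\Lambda}\bigl\{\langle P,A\rangle-\tfrac12\|P\|_F^2\bigr\}.$$

The maximizer is $\Pi A$, and $0\le\Psi(A)\le\Lambda\operatorname{tr}A$ for $A\succeq0$. Strong concavity in $P$ gives

$$\Psi(A_u)\ge\Psi(A_s)+\langle\Pi A_s,A_u-A_s\rangle+\tfrac12\|\Pi A_u-\Pi A_s\|_F^2 .$$

By (A.9), $\mathbb E\langle\Pi A_s,A_s-A_u\rangle\le\Lambda(\mathsf v(s)-\mathsf v(u))$. With $\mathsf p(s)=\Lambda\mathsf v(s)-\mathbb E\Psi(A_s)$, it follows that

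$$\tfrac12\,\mathbb E\|\Pi A_u-\Pi A_s\|_F^2\le\mathsf p(s)-\mathsf p(u).$$

Thus $\mathsf p$ is nonincreasing and $q_k\le2(\mathsf p(s_k)-\mathsf p(s_{k+1}))$. Sum over the epoch, using $0\le\mathsf p\le\Lambda d/S$ on $[S,\infty)$. ∎

**Lemma 12 (Local errors).** *Let $\Gamma_k=\varepsilon_{\rm sc}^2/\mathsf c_{s_k}^2+\beta^2\alpha^2(\mathsf v(s_k)-\mathsf v(s_{k+1}))$. Algorithm 1 satisfies*

$$\mathsf{wk}_k^2\lesssim h_k^2\Gamma_k,\qquad \mathsf{st}_k^2\lesssim h_k^2\Gamma_k+h_k^3q_k .$$

**Proof.** Write $s=s_k$ and $h=h_k$. For $u\in[s,s+h]$, define

$$g_u=\hat{\mathsf m}_u\bigl(Y_s+(u-s)\hat{\mathsf m}_s(Y_s)+W_u-W_s\bigr).$$

The argument differs from $Y_u$ by $\int_s^u(\hat{\mathsf m}_s(Y_s)-\mu_v)\,dv$. By (A.8), (A.9) and $\beta\alpha\le1$,

$$\mathbb E\|g_u-\mu_u\|^2\lesssim\Gamma_k. \tag{A.10}$$

*The projection changes little.* Given $Y_s$, the variable $g_{s+h}$ is a $\Lambda$-Lipschitz function of $W_{s+h}-W_s$. The integrand $\hat A_u$ in its martingale representation is a Gaussian average of its Jacobian, so $\|\hat A_u\|_{\rm op}\le\Lambda$. By Itô's isometry and (A.10),

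$$\int_s^{s+h}\mathbb E\|A_u-\Pi A_u\|_F^2\,du\le\int_s^{s+h}\mathbb E\|A_u-\hat A_u\|_F^2\,du\lesssim\Gamma_k .$$

Define the remainder

$$R_u=\mu_u-\mu_s-(\Pi A_s)(W_u-W_s)=\int_s^u(A_v-\Pi A_s)\,dW_v .$$

The preceding bound and the definition of $q_k$ give

$$\mathbb E\|R_u\|^2\lesssim\Gamma_k+hq_k. \tag{A.11}$$

*A second copy of the process.* We have $\bar W=\int_s^{s+h}(1-\frac{u-s}h)\,dW_u$, and this integral has quadratic variation $h/3$ in each coordinate. A deterministic time change gives a Brownian motion $\tilde W$ on $[0,h/3]$, independent of the past at time $s$, with $\tilde W_{h/3}=\bar W$.

Let $\tilde Y$ solve (2.3) from $Y_s$ with noise $\tilde W$, and put $\tilde\mu=\mathsf m_{s+h/3}(\tilde Y_{s+h/3})$. Given $Y_s$, this solution and its noise have the same law as the original ones on $[s,s+h/3]$. Decompose

$$\zeta_k=h\bigl(\hat{\mathsf m}_{s+h/3}(Y^+)-\tilde\mu\bigr)+\Bigl(h\tilde\mu-\int_s^{s+h}\mu_u\,du\Bigr).$$

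The first term has squared $L^2$ norm $O(h^2\Gamma_k)$, by (A.10) applied to the copy. The second has conditional mean zero, by the martingale property. This proves the weak bound.

By the definition of $\bar W$, the second term equals

$$h\tilde R-\int_s^{s+h}R_u\,du,\qquad \tilde R=\tilde\mu-\mu_s-(\Pi A_s)\bar W .$$

Since $\tilde R$ has the law of $R_{s+h/3}$, (A.11) proves the strong bound. ∎

**Proof of Theorem 4.** Shifting the state by $v$ and the drift by $u$ moves $Y^+$ by at most $(1+\beta\alpha/3)\|v\|+h_k\|u\|/2$. Hence (A.7) holds with $L_k=2\beta/s_k$. These numbers decrease, $p_k=2\beta\alpha\le1/10$, and $L_n\mathsf c_{s_n}^2\ge1$.

By Lemmas 11 and 12 and the bound $\mathsf v(S)\le d/S$, an epoch contributes to $\mathcal E$ at most a constant times

$$\sum_kh_k\Gamma_k+\beta\alpha^3S^2\sum_kq_k\lesssim\varepsilon_{\rm sc}^2\sum_k\frac{h_k}{\mathsf c_{s_k}^2}+\beta^2\alpha^3d .$$

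Over the whole grid, $\sum_kh_k/\mathsf c_{s_k}^2\lesssim\int ds/\mathsf c_s^2=2\bar T$. Therefore

$$\mathcal E\lesssim T\varepsilon_{\rm sc}^2+\beta^2d\,\ell^4/n^3,$$

and Lemma 10 proves the first claim.

For the second claim, the Brascamp–Lieb inequality gives $\operatorname{Lip}(\mathsf m_s)\le1/(1+s)$. So (A.8) holds with $\beta=1$ and $\varepsilon_{\rm sc}=0$, and $\mathcal E\lesssim d\,\ell^4/n^3$. With $b_k=1+s_k$,

$$\|\mathcal S_k(y+v)-\mathcal S_k(y)-v\|\le\frac{h_k}{b_k+h_k/3}\Bigl(1+\frac{h_k}{3b_k}\Bigr)\|v\|=\frac{h_k}{b_k}\|v\| .$$

Run the scheme without feedback and put $D_k=\|\hat Y_k-Y_{s_k}\|_{L^2}/b_k$. Since $1+h_k/b_k=b_{k+1}/b_k$,

$$\begin{aligned}D_{k+1}^2&\le D_k^2+\frac{2D_k}{b_k}\Bigl(\mathsf{wk}_k+\frac{h_k}{b_k}\mathsf{st}_k\Bigr)+\frac{\mathsf{st}_k^2}{b_k^2}\\&\le\Bigl(1+\frac{2h_k}{b_k^2}\Bigr)D_k^2+\frac{\mathsf{wk}_k^2}{h_k}+\frac{\mathsf{st}_k^2}{s_k}.\end{aligned}$$

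As $\sum_kh_k/b_k^2\le2$, we get $D_n^2\lesssim\mathcal E$. Finally, $\mathsf c_{s_n}\asymp b_n$ because $\delta\le1$. ∎

### A.6 The randomized midpoint scheme

**Proof of Proposition 5.** (a) Use the coordinates $(X/\sqrt2,B,t)$. Let $\omega_k=1-e^{-2(T-t_k)}$ and $I_k=\mathbb E_{\pi_{T-t_k}}\|\mathsf r_{T-t_k}\|^2$. The steps of Zhang et al. satisfy $h_k\asymp\alpha\omega_k$, where now $\alpha$ is a small constant times $\varepsilon_{\rm sc}/(\tilde\beta_0\sqrt{(d+\mathtt M_2^2)T})$.

Take $L_k=C\tilde\beta_0/\omega_k$ with $C$ large. Assumption 3, applied to the two evaluations, gives (A.7). The other conditions of Lemma 10 follow from $0\le\omega_k-\omega_{k+1}\le2h_k$ and the choice of $\alpha$.

For DDRaM with their truncation of the random time, Lemmas 4 and 9 of Zhang et al. (2025) give $\omega_kI_k\lesssim d+\mathtt M_2^2$ and

$$\mathsf{wk}_k^2\lesssim h_k^2\varepsilon_{\rm sc}^2+L_k^2h_k^4(I_{k+1}-I_k)+h_k^6I_{k+1},\qquad \mathsf{st}_k^2\lesssim h_k^2\varepsilon_{\rm sc}^2+h_k^2(I_{k+1}-I_k).$$

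Summation by parts gives $\sum_k\omega_k(I_{k+1}-I_k)\lesssim\ell(d+\mathtt M_2^2)$. Thus

$$\mathcal E\lesssim T\varepsilon_{\rm sc}^2+\tilde\beta_0\alpha^2\ell\,(d+\mathtt M_2^2)=\widetilde O(\varepsilon_{\rm sc}^2),$$

and Lemma 10 applies.

(b) Here $\mathsf r_t(x)=-x/(2e^{2t}-1)$. Let

$$g(t)=\exp\Bigl(-\int_t^{\bar T}\frac{2\,du}{2e^{2(T-u)}-1}\Bigr).$$

Solving the linear equation gives

$$\Phi(Z)=w_0g(0)X_0+\sqrt2\int_0^{\bar T}w_tg(t)\,dB_t=Z_{\bar T}-\int_0^{\bar T}w_tg'(t)Z_t\,dt .$$

In particular $\Phi$ is $2$-Lipschitz. Also $g'\gtrsim1$ on $[\bar T-1,\bar T]$.

Condition on the observation times and add $0,\bar T-1,\bar T$ to them. The observations are equivalent to $X_0$ and the integrals $\int_Iw\,dB$ over the resulting intervals $I$. Given these, $\Phi(Z)$ is Gaussian with covariance $vI_d$, where

$$v=2\sum_I\min_a\int_Iw_t^2(g(t)-a)^2\,dt\gtrsim\sum_{I\subset[\bar T-1,\bar T]}|I|^3\ge(n+1)^{-2}.$$

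A ball of given radius has the largest Gaussian mass when it is centered at the mean. Lemma 8 therefore gives $\mathbb P(v\chi_d^2\le900\varepsilon^2)\ge0.9$. Hence $\varepsilon^2\gtrsim vd\gtrsim d/n^2$. ∎

## B The probability flow ODE on the hard targets

Fix $T$ and an integer $p$. Apply an explicit Runge–Kutta method of order $p$, with $n$ equal steps of size $h$, to (2.1) with $\eta=0$ and target $\pi^U$. The method commutes with rotations, so in the basis $U$ it solves $d$ copies of

$$\dot x=a_{T-t}\,\lambda(a_{T-t}x).$$

This vector field is globally Lipschitz. All its derivatives grow at most polynomially, because $\lambda'=-\lambda(x+\lambda)$. The local error along the exact solution is therefore at most $C(1+|x_0|)^Ch^{p+1}$, and each numerical step is $(1+Ch)$-Lipschitz. Here $C$ depends only on the method and $T$.

Summing over steps and coordinates with $X_0\sim\gamma$ gives $L^2$ error $O_{p,T}(\sqrt d\,n^{-p})$. Since $p$ is arbitrary, $d^{o(1)}$ evaluations solve the ODE to any fixed accuracy. By Theorem 3(a), the same targets and horizon require $\Omega(d^{1/3})$ evaluations for every fixed $\eta>0$.
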